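# A range-independent entropic barrier for short local searches on random regular XORSAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short run of a local algorithm solves $k$-XORSAT on a random $k$-regular graph with a probability of about $e^{-\mu N}$, and better rules give smaller rates $\mu$. We ask whether $\mu$ can be driven to zero. For each $k\ge3$ we prove that one constant $\mu_k>0$ bounds from below the rate of every classical algorithm of bounded range, however large the range and even if the rule is tailored to the graph. The same bound holds for centrally controlled algorithms that access the graph only through $\log_2N-\omega(1)$ one-bit sweeps, whereas $\lceil\log_2N\rceil$ such sweeps solve the problem. In both classes the best rate lies between $0.024$ and $0.087$ for $k=3$. For large $k$ it is $\log2-(1+o_k(1))\log^2k/(4k)$, and a single parallel quasi-greedy step attains this asymptotic value. The lower bound also covers simulated annealing, WalkSAT and quasi-greedy search with a fixed positive uphill weight, for runs of $o(N\log N/\log\log N)$ steps.

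## I. Introduction

When every available heuristic for a problem takes a time $e^{\mu N}$, progress is measured by the rate $\mu$. A standard testing ground is 3-XORSAT on random 3-regular graphs. Gaussian elimination solves it, but local methods find it very hard, and it has become a benchmark for classical and quantum hardware [3].

Bellitti, Ricci-Tersenghi and Scardicchio [1] argued that this hardness is entropic: the search fails because very few trajectories point towards the solution. Their quasi-greedy algorithm lowered the measured rate from the value $0.124$ of WalkSAT [4] to $0.0835$. An optimized version reached $0.0786$ by running many independent copies [2]. If success is a matter of luck, restarting a short run many times is a natural strategy, and its cost is the inverse of the success probability of one run.

How far can such improvements go? One may let each variable inspect a larger neighbourhood, keep a memory, or follow a rule designed for the graph at hand. A hierarchy of better and better rules might have rates tending to zero. In that case the entropic barrier would belong to particular algorithms and not to the problem.

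The rigorous results we know of do not decide this. Kaski [5] proved that the regular model has extensive energy barriers, and that WalkSAT needs exponential expected time when $k\ge6$. Exponential bounds are known for myopic backtracking on linear systems [6], and belief propagation guided decimation has been analysed in detail [7]. Overlap gap arguments [8, 9] show that classes of local algorithms fail with high probability, but they rest on a stability that deteriorates as the range grows. Ref. [2] computes a free-energy barrier close to the measured rate, assuming thermal equilibrium.

We prove that, for short classical runs, the barrier belongs to the problem. It does not shrink with the range, and we determine its height asymptotically for large $k$. The argument makes no use of energy barriers. A successful run passes through a stage where its memory is partly correlated with the solution, and at that stage the solutions with such a correlation have negative entropy.

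We condition the disorder on everything the algorithm has seen. This device is familiar in dense models [10], where it gives the optimal typical error of first-order methods [11]. For XORSAT, a first moment conditioned on the messages of a specific algorithm appears in Ref. [12]. Here we use it along the whole path of an arbitrary algorithm, at the scale of exponentially rare events.

## II. The model and what is known about it

Fix $k\ge3$. There are $N$ variables $x_i\in\{0,1\}$ and $N$ constraints, each with $k$ numbered legs. The graph $G$ is a uniformly random matching of variable legs to constraint legs, conditioned to be simple: no variable enters a constraint twice. This event has probability bounded away from zero, so we may bound probabilities without the conditioning and lose only a constant factor. We write "w.h.p." for "with probability tending to one over $G$ as $N\to\infty$".

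Constraint $a$ requires $\bigoplus_{i\in\partial a}x_i=b_a$. With $A$ the incidence matrix, a solution satisfies $Ax=b$ modulo 2. The energy is the number of violated constraints. As in Ref. [1], the type of a variable is the number of violated constraints it belongs to.

We use two known facts.

* The kernel of $A$ modulo 2 has expected size $O(1)$ [5, Theorem 3].
* W.h.p. the second singular value of $A$, as a real matrix, is at most $2\sqrt{k-1}+o(1)$ [13, Theorem 4].

Let $P_G$ be the probability that an algorithm outputs a solution on $G$, taken over uniform $b$ and the algorithm's random choices. In the planted model $b=Ax^*$ with $x^*$ uniform, and the success probability is exactly $|\ker A|\,P_G$. Since $|\ker A|\le N$ w.h.p., the two models have the same rates. For a dynamics driven by the types and started uniformly at random, the change of variables $x\to x+x^*$ turns the planted model into the model $b=0$ of Ref. [1].

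Logarithms are natural unless a base is shown, and $h(p)=-p\log p-(1-p)\log(1-p)$.

## III. The search algorithms and their common barrier

Section III A states the main result, and Sec. III B reduces it to a static inequality. That inequality is proved for every $k$ in Sec. III C, and in a sharp form for large $k$ in Sec. III D. Sections III E and III F return to the algorithms of Ref. [1].

### A. Two broad classes of local algorithms

An algorithm has **range $r$** if each output $x_i$ is a function of a shared random seed and of the bits $b_a$ within distance $r$ of $i$. These $N$ functions are arbitrary and may be chosen after seeing all of $G$.

The second class allows global coordination, but hides the graph. Every variable has a register, initially empty, whose content is its *colour*. Every constraint leg has a *label* $(\kappa,j)$, meaning that it is attached to the $j$-th leg of some variable of colour $\kappa$. A randomized controller of unlimited computing power sees $b$, the colour of each variable and the label of each constraint leg. We call this information the *view*. The controller does not see the matching.

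A **sweep algorithm** repeatedly performs one of two operations, after which the view is updated.

* *Write.* Choose a set $S$ of variables. Each variable appends to its register a bit saying whether it is in $S$.
* *Read.* Choose $j$ and a set $T$ of constraint legs whose labels have second entry $j$. Each variable appends a bit saying whether its $j$-th leg is attached to $T$.

At the end the controller outputs a configuration. The algorithm has **resolution $R$** if it never produces more than $R$ distinct colours. In particular, an algorithm with $D$ sweeps has resolution $2^D$.

**Theorem 1.** *For every $k\ge3$ there is $\mu_k>0$ such that the following hold for every $\varepsilon>0$.*

*(a) Every sequence of sweep algorithms of resolution $o(N)$ satisfies $P_G\le e^{-(\mu_k-\varepsilon)N}$ w.h.p.*

*(b) For every fixed $r$, w.h.p. the same bound holds simultaneously for all algorithms of range $r$.*

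*One can take $\mu_3=0.024$ and, as $k\to\infty$,*
$$\mu_k=\log2-(1+o_k(1))\frac{\log^2k}{4k}.\tag{1}$$

By the union bound, a constant chance of success then requires at least of order $e^{(\mu_k-\varepsilon)N}$ restarts.

Part (a) covers $\log_2N-\omega(1)$ sweeps, and this is sharp. With $\lceil\log_2N\rceil$ writes the controller can put each variable's name in its register. The labels then reveal the graph, and Gaussian elimination solves every solvable instance.

### B. Counting the solutions compatible with what the algorithm knows

#### 1. A conditional first moment

Given a colouring $\mathcal C$ and a configuration $x$, let $p_i$ be the fraction of ones of $x$ in the colour class of $i$. We call $\mathbf p=\mathbf p(x,\mathcal C)$ the *profile*. It measures how much the colours say about $x$.

Write $p_i(1)=p_i$ and $p_i(0)=1-p_i$. For $\gamma\in(0,1]$ define
$$Z_a=\sum_{\substack{y\in\{0,1\}^{\partial a}\\ \oplus y=b_a}}\ \prod_{i\in\partial a}p_i(y_i)^\gamma,\qquad \Phi_\gamma(\mathbf p)=\sum_a\log Z_a+(k\gamma-k+1)\sum_ih(p_i).\tag{2}$$
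On a graph that is not simple, $\partial a$ is indexed by the legs of $a$. Note that $\Phi_\gamma$ depends only on the view and on the number of ones in each class.

**Lemma 1.** *Run a deterministic sweep algorithm of resolution $R=o(N)$ on the unconditioned matching, with any fixed $b$. Let $\mathcal C$ be its last colouring. Conditionally on all its views, the probability that some solution $x$ has $\Phi_\gamma(\mathbf p(x,\mathcal C))\le-\mu N$ is at most $e^{-\mu N+o(N)}$. The error term depends only on $R$ and $k$.*

*Proof.* Call a matching compatible if it joins the $j$-th leg of every variable of colour $\kappa$ to a leg labelled $(\kappa,j)$. Earlier colours are prefixes of the last ones. By induction on the sweeps, every compatible matching therefore produces the same sequence of views, and no other matching does. So the conditional law consists of independent uniform bijections, one for each label.

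Let class $\kappa$ have $n_\kappa$ variables, and prescribe that $m_\kappa$ of them equal one. Set $\Sigma=\sum_ih(p_i)$. The number of such configurations is
$$B=\prod_\kappa\binom{n_\kappa}{m_\kappa},\qquad e^{\Sigma}\prod_\kappa(n_\kappa+1)^{-1}\le B\le e^\Sigma .\tag{3}$$
Each configuration induces a pattern of bits on the constraint legs. This pattern is uniform among the $B^k$ patterns having $m_\kappa$ ones on the legs of each label $(\kappa,j)$.

Give a pattern $y$ the weight $\prod_{\rm legs}p(y)^\gamma$. Each of these $B^k$ patterns has weight $e^{-k\gamma\Sigma}$, while the patterns satisfying all constraints have total weight $\prod_aZ_a$. The expected number of solutions with the prescribed profile is thus at most
$$B^{1-k}e^{k\gamma\Sigma}\prod_aZ_a\le e^{\Phi_\gamma}\prod_\kappa(n_\kappa+1)^{k-1}.$$
There are $\prod_\kappa(n_\kappa+1)\le(1+N/R)^R=e^{o(N)}$ profiles. Summing over those with $\Phi_\gamma\le-\mu N$ proves the lemma. ∎

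#### 2. A successful run must cross the barrier

Call $\mu$ a **barrier** if there are $\gamma\in(0,1]$ and a continuous function $\psi$ on $[0,1]$, negative at $0$ and at $1$, such that $\Psi(\mathbf p)=\sum_i\psi(p_i)$ has two properties.

1. If $\Psi(\mathbf p)\le0$, then $\sum_ih(p_i)\le(\log2-\mu)N$.
2. For every $\varepsilon>0$ there is $\delta>0$ such that w.h.p. $G$ is *good* in the following sense. For every $b$, every solution and every colouring, $|\Psi(\mathbf p)|\le\delta N$ implies $\Phi_\gamma(\mathbf p)\le-(\mu-\varepsilon)N$.

**Lemma 2.** *If $\mu$ is a barrier, then parts (a) and (b) of Theorem 1 hold with $\mu_k=\mu$.*

*Proof of (a).* Consider a deterministic algorithm of resolution $R$. A sweep that splits no colour class can be recognized in advance and has a predictable outcome. Omitting such sweeps leaves fewer than $N$. Add a last sweep that writes the output $x$.

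Let $\mathcal C_{t,s}$ be the colouring obtained by performing $t-1$ sweeps, and then the $t$-th with its set $S$ or $T$ cut down to its first $s$ elements. There are at most $(N+1)^2$ such colourings, each with at most $2R$ colours. In lexicographic order, consecutive partitions differ by moving at most one variable.

Follow $\Psi(\mathbf p(x,\mathcal C_{t,s}))=\sum_\kappa n_\kappa\psi(m_\kappa/n_\kappa)$ along this sequence. If $\omega_\psi$ is the modulus of continuity of $\psi$, each move changes it by at most
$$2\max_{1\le n\le N}\big(n\,\omega_\psi(1/n)+\|\psi\|_\infty\big)=o(N).$$
At the end every $p_i$ is $0$ or $1$, so $\Psi<0$. Hence, for large $N$, either $\Psi\le0$ at the start or $|\Psi|\le\delta N$ somewhere. On a good graph, success therefore implies one of the following events.

* $E_0$: the output is a solution, and $\Psi\le0$ for the initial colouring.
* $E_{t,s}$: the output is a solution, and $\Phi_\gamma(\mathbf p(x,\mathcal C_{t,s}))\le-(\mu-\varepsilon)N$.

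By property 1 and Eq. (3), at most $e^{(\log2-\mu)N+o(N)}$ configurations have $\Psi\le0$ initially. Each solves a uniform $b$ with probability $2^{-N}$, so $\Pr(E_0)\le e^{-\mu N+o(N)}$. Lemma 1, applied to the algorithm that stops at $\mathcal C_{t,s}$, bounds $\Pr(E_{t,s})$. Altogether,
$$\mathbb E\big[P_G\mathbf 1_{\rm good}\big]\le e^{-(\mu-\varepsilon)N+o(N)}.$$
This bound is uniform over deterministic algorithms, so it holds for randomized ones. Markov's inequality gives (a), since $\varepsilon$ is arbitrary.

*Proof of (b).* A bounded number of reads lets every variable collect the bits $b_a$ at the ends of all walks of length at most $r$ starting from it. Once $G$ and the seed are fixed, each output of a range-$r$ algorithm is a function of that variable's register. There are at most $e^{CN}$ choices of these $N$ functions, with $C=C(k,r)$. It suffices to bound all the resulting deterministic sweep algorithms simultaneously. We use the multi-instance method for removing preprocessing, as in Ref. [14].

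Fix one of these algorithms and an integer $n$. Run it on the same graph with $n$ independent uniform right-hand sides in succession. The registers are never erased, but each run consults only its own bits. Define the events $E_0$ and $E_{t,s}$ of each run using the full registers.

A *plan* selects one event for each run. When it selects $E_{t,s}$, we perform the truncated sweep $(t,s)$ as an extra sweep after that run. Whether the selected event occurred can then be decided from the views before the next run starts.

The total number of colours stays bounded. The estimates above, applied conditionally on the earlier runs, show that each selected event has conditional probability at most $e^{-(\mu-\varepsilon)N+o(N)}$.

If all $n$ runs succeed on a good graph, then all the events of some plan occur. Indeed, the outputs do not depend on the plan, so we can choose its entries one run at a time. There are polynomially many plans, and hence
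$$\mathbb E\big[P_G^{\,n}\mathbf 1_{\rm good}\big]\le e^{-n(\mu-\varepsilon)N+o(N)}.$$
The probability that $G$ is good and $P_G>e^{-(\mu-2\varepsilon)N}$ is thus at most $e^{-n\varepsilon N+o(N)}$. Take $n>C/\varepsilon$ and sum over the $e^{CN}$ algorithms. ∎

### C. Every degree: a positive barrier from the spectral gap

Take $\gamma=1-1/k$. With a single colour, this is the exponent Kaski used to count the kernel [5]. Define
$$u(p)=\frac{\big((1-p)^\gamma+p^\gamma\big)^{k/2}}{\sqrt2},\qquad v(p)=\frac{\big|(1-p)^\gamma-p^\gamma\big|^{k/2}}{\sqrt2},$$
and the rotated coordinates
$$\psi=u\sin\tfrac\pi8-v\cos\tfrac\pi8,\qquad \chi=u\cos\tfrac\pi8+v\sin\tfrac\pi8 .$$
These functions are symmetric about $p=1/2$. On $[0,1/2]$, $u$ increases and $v$ decreases, so $\psi$ increases from $-\sin\frac\pi8$ to $\sin\frac\pi8$.

*Property 1.* Choose $p_0<1/2$ with $\psi_0=\psi(p_0)>0$. If $\Psi\le0$, a fraction at least $\psi_0/(\psi_0+\sin\frac\pi8)$ of the $p_i$ lie outside $[p_0,1-p_0]$. So property 1 holds for every
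$$\mu\le\frac{\psi_0}{\psi_0+\sin\frac\pi8}\,\big(\log2-h(p_0)\big).\tag{4}$$
For $k=3$ and $p_0=1/4$ we have $\psi_0>0.18$ and $\log2-h(p_0)>0.13$. The right side then exceeds $0.039$.

*Property 2.* Write $u_i=u(p_i)$, and likewise for the other functions. Expanding the parity condition gives the first inequality below. The second is the inequality of arithmetic and geometric means over ordered pairs:
$$Z_a\le\prod_{i\in\partial a}u_i^{2/k}+\prod_{i\in\partial a}v_i^{2/k}\le\frac1{k(k-1)}\sum_{\substack{i,j\in\partial a\\ i\ne j}}(u_iu_j+v_iv_j).$$
Since $u_iu_j+v_iv_j=\chi_i\chi_j+\psi_i\psi_j$, summing over $a$ yields
$$\sum_aZ_a\le\chi^{\mathsf T}M\chi+\psi^{\mathsf T}M\psi,\qquad M=\frac{A^{\mathsf T}A-kI}{k(k-1)}.$$

The largest eigenvalue of $M$ is 1, on constant vectors. By Sec. II, w.h.p. all the others are at most $1-\frac{(k-2)^2}{k(k-1)}+o(1)$. If $|\Psi|\le\delta N$, the constant component of the vector $\psi$ has squared norm at most $\delta^2N$. Therefore
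$$\frac1N\sum_aZ_a\le\max_pg(p)+\delta^2+o(1),\qquad g=u^2+v^2-\frac{(k-2)^2}{k(k-1)}\,\psi^2.\tag{5}$$
For our choice of $\gamma$, $\Phi_\gamma=\sum_a\log Z_a$. By concavity of the logarithm, property 2 holds for every $\mu\le-\log\max g$.

It remains to check that $\max g<1$. For $p\le1/2$,
$$u^2+v^2=\sum_{y\in\{0,1\}^k,\ \oplus y=0}\ \prod_{l=1}^kp(y_l)^{1-1/k}.$$
The summand is the geometric mean of the $k$ probability distributions $Q_l(y)=\prod_{l'\ne l}p(y_{l'})$ on even vectors. So the sum is at most 1, with equality only if these distributions coincide (compare [5, Lemma 10]). Comparing $Q_1$ and $Q_3$ at $(1,1,0,\dots,0)$ shows that equality forces $p\in\{0,1/2\}$. At both points $\psi\ne0$. Thus $g<1$ everywhere, and compactness gives a positive barrier for every $k\ge3$.

For $k=3$, Appendix A proves $\max g<e^{-0.024}$. Together with Eq. (4), this shows that $0.024$ is a barrier.

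### D. Large degree: one quasi-greedy step is asymptotically optimal

#### 1. The height of the barrier

Put $\ell=(\log k)/k$. Fix an integer $L\ge10$ and let $k$ be large in terms of $L$. We take
$$\gamma=1,\qquad q=(1+3/L)\,\ell,\qquad \psi(p)=4p(1-p)-q .$$
We have $h(p)=H(4p(1-p))$, where
$$H(s)=\log2-\sum_{j\ge1}\frac{(1-s)^j}{2j(2j-1)}$$
is increasing and concave on $[0,1]$. Hence
$$\sum_ih(p_i)\le N\,H(q+\Psi/N).\tag{6}$$
We claim that $\mu=\log2-H(q)-3L^2\ell$ is a barrier. Property 1 follows from Eq. (6).

For property 2, let $x$ be a solution and set $y_i=(-1)^{x_i}(1-2p_i)$. Then $Z_a=\frac12(1+\prod_{i\in\partial a}y_i)$, so
$$\Phi_1\le-N\log2+\sum_ih(p_i)+W(y),\qquad W(y)=\sum_a\prod_{i\in\partial a}y_i .\tag{7}$$
Summing within each colour class gives the exact identities
$$\sum_iy_i=\sum_iy_i^2=(1-q)N-\Psi .\tag{8}$$
It suffices to show that w.h.p. $W(y)\le3L^2\ell N+o(N)$ for all $y\in[-1,1]^N$ satisfying Eq. (8) with $|\Psi|\le\delta N$.

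We first treat vectors on a grid. Denote averages over $i$ by a bar. Let $\mathcal X$ be the set of vectors $\xi$ with entries in $L^{-1}\mathbb Z\cap[-1,1]$ such that
$$1-2\ell\le\overline{\xi}\le1-(1+1/L)\ell,\qquad \overline{\xi^2}\le1-(1+1/L)\ell .$$
The numbers $L(1-\xi_i)$ are nonnegative integers with sum at most $m=\lfloor2L\ell N\rfloor$. Hence $|\mathcal X|\le\binom{N+m}m\le k^{2L\ell N}$.

Fix $\xi\in\mathcal X$. Under the unconditioned matching, the values on the constraint legs are independent samples from the empirical law of $\xi$, conditioned on having exactly that empirical law. This conditioning event has probability at least $(kN+1)^{-(2L+1)}$.

A product $Y$ of $k$ independent samples satisfies $\mathbb EY\le k^{-1-1/L}$ and $\mathbb EY^2\le k^{-1-1/L}$. Take $\theta=(\log k)/L$. Since $e^{\theta Y}\le1+\theta Y+e^\theta Y^2$ for $|Y|\le1$, we get $\mathbb Ee^{\theta Y}\le1+2/k$. Consequently
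$$\Pr\Big(\max_{\xi\in\mathcal X}W(\xi)>3L^2\ell N\Big)\le N^{O(1)}\exp\Big[N\Big(2L\ell\log k+\frac2k-3L\ell\log k\Big)\Big]\longrightarrow0 .$$

Now round each $y_i$ independently to a neighbouring grid point $\xi_i$, with $\mathbb E\xi_i=y_i$. The variance is at most $(1-|y_i|)/L$, so
$$\mathbb E(1-\xi_i^2)\ge(1-1/L)(1-y_i^2).$$
Note that $(1-1/L)(1+3/L)>1+1/L$. For small $\delta$, Eq. (8) and Chebyshev's inequality therefore give $\xi\in\mathcal X$ with probability $1-O(1/N)$. On a simple graph $W$ is multilinear and $|W|\le N$, so
$$W(y)=\mathbb EW(\xi)\le3L^2\ell N+O(1).$$

This proves the claim. Since $H(q)=(1+3/L+o_k(1))\log^2k/(4k)$, letting $L$ grow slowly with $k$ gives Eq. (1). The proof of Theorem 1 is complete. ∎

#### 2. A matching algorithm

Start from a uniformly random configuration and update all variables once, simultaneously. A variable flips with probability $1-1/k$ if its type exceeds $k/2$, and with probability $1/k$ otherwise. This algorithm has range 1 and needs $k+1$ sweeps.

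**Theorem 2.** *W.h.p. this single step has $P_G\ge e^{-\mu N}$, with $\mu=\log2-(1-o_k(1))\log^2k/(4k)$.*

*Proof.* The step is a noisy version of Gallager's majority decoder [15]. In the planted model, the difference $e$ between the starting point and $x^*$ is uniform. Let $\pi(e)$ be the probability of flipping exactly the variables with $e_i=1$. The success probability is at least $2^{-N}\sum_e\pi(e)$.

Fix $\varepsilon\in(0,1)$, and let $\nu$ be the product measure of density $p=(1-\varepsilon)\ell/4$. Jensen's inequality gives
$$\log\sum_e\pi(e)\ge Nh(p)+\mathbb E_\nu\log\pi(e).$$

W.h.p. all but $o(N)$ variables lie on no 4-cycle. For such a variable $i$, the violation indicators of its $k$ constraints equal $e_i$ plus independent bits of bias $\beta=(1-2p)^{k-1}$. Here $k\beta^2=k^{\varepsilon+o_k(1)}$. By Hoeffding's inequality, the majority rule disagrees with $e_i$ with probability at most $e^{-k\beta^2/2}$, which is below $1/k$ for large $k$.

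Such a variable contributes at least $-h(1/k)$ to $\mathbb E_\nu\log\pi(e)$. Every other variable contributes at least $-\log k$. The rate is therefore at most $\log2-h(p)+h(1/k)+o(1)$. Finally $h(p)=(1-\varepsilon+o_k(1))\log^2k/(4k)$ and $h(1/k)=O(\ell)$, and $\varepsilon$ is arbitrary. ∎

Blind guessing has rate $\log2$. Theorems 1 and 2 say that one step already achieves all but a fraction $o_k(1)$ of the improvement available in either class.

### E. Simulated annealing, WalkSAT and the quasi-greedy search

Consider two kinds of sequential dynamics, both started uniformly at random.

* **(S1)** Each step selects a uniformly random variable, and flips it with a probability that is a prescribed function of its type and of the step number. This includes simulated annealing with any prescribed schedule.
* **(S2)** Each step flips a variable chosen with probability proportional to $w_j$, where $j$ is its type. The weights are fixed, with $w_0\ge0$ and $w_1,\dots,w_k>0$. This includes WalkSAT and the quasi-greedy algorithms of Ref. [1], however small $w_1>0$ is.

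**Theorem 3.** *Let $m=o(N\log N/\log\log N)$ and $\varepsilon>0$. For a dynamics of kind (S1) or (S2), w.h.p. the probability of meeting a solution within $m$ steps is at most $e^{-(\mu_k-\varepsilon)N}$.*

*Proof.* Write $m=tN$. We may assume $t\ge1$ and $\varepsilon<1/2$. Choose $\delta\in(0,1/2)$ with $h(\delta)\le\varepsilon$. For (S1) we bound the larger probability $P'_G$ of reaching energy at most $\delta N$, with $b$ uniform. We do so by simulating the dynamics with a sweep algorithm of resolution $o(N)$.

*Blocks.* Define $\eta\in(0,1)$ by $\eta\log(et/\eta)=\varepsilon$, and put $\Lambda=k^2e^{2/\eta}$. Then $1/\eta=O(\log2t)$ and $\Lambda=(2t)^{O(1)}$. At most $e^{\varepsilon N}$ sets of steps have size at most $\eta N$.

Draw the selected variables and all random numbers in advance, and cut the steps into blocks of length $\lfloor N/\Lambda\rfloor$. Call a step a *collision* if its variable equals, or shares a constraint with, one selected earlier in its block. Given the past, this has probability at most $k^2/\Lambda$. So more than $\eta N$ collisions occur with probability at most
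$$e^{\varepsilon N}(k^2/\Lambda)^{\lfloor\eta N\rfloor}\le e^{-N}.$$

*The simulator.* It guesses uniformly a stopping step, a set $J$ of at most $\eta N$ steps, and a vector $d$ of weight at most $\delta N$. It simulates the dynamics with right-hand side $b+d$, which is uniform and independent of $d$. After writing the initial configuration, it treats each block as follows.

1. It writes the set of variables selected in the block.
2. With $k$ reads, it tells those variables which of their constraints are violated. All other variables receive zeros.
3. It decides every step of the block from the types at the start of the block, reversing the decisions of the steps in $J$.
4. It writes the set of variables whose value has changed.

At the stopping step it outputs the current configuration.

Along the true trajectory, an outdated type can give a wrong decision only at a collision. So if there are at most $\eta N$ collisions, some choice of $J$ reproduces the trajectory. If the violated set at the stopping step is exactly $d$, the output solves $Ax=b$. The simulator thus succeeds with probability at least
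$$(P'_G-e^{-N})\,e^{-2\varepsilon N}/(m+1).$$

*Its resolution.* The registers have length $(2t)^{O(1)}$. A variable selected at most $D$ times has at most $1+(k+2)D$ ones in its register. Take $D=c\log N/\log(2t)$ with a small constant $c>0$. These variables then have at most $\sqrt N$ colours. The remaining variables number at most $tN/D=o(N)$.

Theorem 1(a) now applies. Since $\mu_k\le\log2<1$, it gives $P'_G\le e^{-(\mu_k-4\varepsilon)N}$ w.h.p.

*The rule (S2).* Rescale the weights to be at most 1. Then (S2) is the dynamics (S1) with flip probabilities $w_j$, observed at its flips. While the energy exceeds $\delta N$, at least $\delta N$ variables have positive type. Each step then flips with probability at least $\delta\min_{j\ge1}w_j$.

By the Chernoff bound, for a large constant $C$, the probability of staying above energy $\delta N$ for $Cm$ steps with fewer than $m$ flips is at most $e^{-N}$. So the success probability of (S2) is at most $e^{-N}$ plus the probability $P'_G$ for $Cm$ steps of (S1). As $\varepsilon$ is arbitrary, the theorem follows. ∎

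### F. Comparison with the measured rates

For $k=3$ the lower bound has the right order of magnitude.

**Theorem 4.** *Let $k=3$. For every $\varepsilon>0$ there is an algorithm with bounded range and a bounded number of sweeps such that $P_G\ge2^{-(1/8+\varepsilon)N}$ w.h.p.*

The proof is in Appendix B. The infimum of the rates in either class therefore lies between $0.024$ and $(\log2)/8\approx0.0866$.

The upper value is close to the measured rates $0.0835$ [1] and $0.0786$ [2]. Those figures come from finite sizes and from runs whose length is not restricted as in Theorem 3, so the comparison is only indicative. With that caveat, no algorithm covered here can improve on the best of them by more than a factor of $3.3$ in the exponent.

## IV. Conclusions

For short classical searches, the entropic barrier proposed in Ref. [1] is a property of random regular XORSAT itself. It survives any bounded increase of the range, even with rules designed for the given graph. With the graph hidden, it survives global coordination until the algorithm can distinguish a number of colours proportional to $N$. For large degree, one quasi-greedy step gains asymptotically as much over blind guessing as any of these methods.

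Three questions remain open here. The first is the exact best rate for $k=3$. The second is the cost of a single exponentially long run, and of the strict quasi-greedy rule that moves uphill only when blocked; Theorem 3 covers neither. The third is the quantum case. Lemma 1 conditions on a record of everything the algorithm has exchanged, and a coherent evolution keeps no such record. We do not know whether quantum annealing for a bounded time has a rate bounded away from zero uniformly in that time.

## Appendix A: The constant for $k=3$

For $p\le1/2$ put $z=(p/(1-p))^{1/3}\in[0,1]$, and let $c=1/(12\sqrt2)$. Using
$$\psi^2=\tfrac12(u^2+v^2)-\tfrac1{2\sqrt2}(u^2-v^2+2uv),$$
the function in Eq. (5) becomes
$$g=\frac{\frac{11}{12}(1+3z^4)+c\,\big[3z^2+z^6+(1-z^4)^{3/2}\big]}{(1+z^3)^2}.$$
Its value at both endpoints is $g_0=\frac{11}{12}+c<0.97560$.

Set $X=z(1-z)$ and $Q=6+2z-z^2-z^3-z^4-z^5$, so that $0<Q\le3(2+z)$. The bound $(1-z^4)^{3/2}\le(1-z^4)(1-z^4/2)$ gives, after expanding,
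$$(1+z^3)^2(g-g_0)\le z\Big[\frac c2\,QX-\frac{11}{12}(2+z)X^2\Big].$$

For $0.11\le z\le0.89$ we have $X\ge0.0979>18c/11$, so the bracket is negative. Elsewhere we maximize the bracket over $X$ and obtain
$$g-g_0\le\frac{z\,Q^2}{4224\,(2+z)(1+z^3)^2}.$$

For $z\le0.11$ this is at most $9z(2+z)/4224<0.0005$. For $z\ge0.89$ the factors $Q^2$, $1/(2+z)$ and $z/(1+z^3)^2$ all decrease. At $z=0.89$ we have $Q<5.1$, and the bound is below $0.00066$. Thus
$$\max g<0.97626<e^{-0.024}=0.976285\ldots$$

## Appendix B: Guessing one eighth of the variables

We prove Theorem 4 with a parallel version of the generalized unit clause rule [16]. It is also close to the greedy triangulation of sparse matrices in Ref. [17].

Fix a small $\varepsilon>0$. To *guess* a variable is to set it to zero. The size of a constraint is its number of unset variables. Let $nN$ be the number of unset variables and $c_jN$ the number of constraints of size $j$.

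First guess each variable independently with probability $\varepsilon$. Then proceed in rounds, with a small parameter $\eta$.

1. Mark $\eta N$ legs leading to unset variables, in distinct constraints. Take a fraction $\rho=\max(n-\frac12,0)$ of them in constraints of size 2 and the rest in constraints of size 1, uniformly at random.
2. Set every variable attached to a marked leg. If it has a marked constraint of size 1, give it the value required by the first such constraint. Otherwise guess it.

Stop when $n\le\varepsilon$, or when there are too few constraints to mark, and guess the remaining variables. There are $O(1/\eta)$ rounds, each using a bounded number of sweeps.

The marks and the guessed set do not depend on $b$, so the range is also bounded. In the planted model the output equals $x^*$ whenever $x^*$ vanishes on the guessed set. This has probability $2^{-\Gamma}$, where $\Gamma$ is the number of guesses.

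Expose the legs of a variable only when it is set. The remaining legs are then uniformly matched. By the law of large numbers, with probability tending to one a round sets $(\eta+O_\varepsilon(\eta^2))N$ variables. Apart from $O_\varepsilon(\eta^2N)$ exceptions, each has two unmarked legs, and these fall uniformly among the unmarked free legs, of which there are $(3n-\eta)N$. The rounds therefore follow an Euler scheme, with error $O_\varepsilon(\eta^2)+o(1)$ per round, for
$$\dot c_3=-\frac{2c_3}n,\qquad \dot c_2=\frac{2c_3}n-\frac{4c_2}{3n}-\rho,\qquad c_1=3n-3c_3-2c_2 .$$
Here a dot denotes $-d/dn$.

Initially $n=1-\varepsilon$, $c_3=(1-\varepsilon)^3$, and $c_1,c_2>0$. Hence $c_3=(1-\varepsilon)n^2$ throughout, and
$$\dot c_1+\frac{4c_1}{3n}=1-2(1-\varepsilon)n+2\rho\ge0,\qquad \dot c_2+\frac{4c_2}{3n}=2(1-\varepsilon)n-\rho\ge0 .$$
So $c_1$ and $c_2$ stay above a positive constant, depending only on $\varepsilon$, for $\varepsilon\le n\le1-\varepsilon$. For small $\eta$ there are thus always enough constraints to mark. With probability tending to one,
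$$\frac\Gamma N\le2\varepsilon+\int_{1/2}^1\Big(n-\frac12\Big)dn+O_\varepsilon(\eta)=\frac18+2\varepsilon+O_\varepsilon(\eta).$$
W.h.p. over $G$, this bound holds with probability at least $1/2$ over the algorithm's random choices. Taking first $\varepsilon$ and then $\eta$ small proves the theorem. ∎
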